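\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\miss}{\textnormal{miss}}
\newcommand{\unif}{\textnormal{unif}}
\newcommand{\CeBH}{\overline{\textnormal{eBH}}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Cclosed}{\overline{\mathcal{C}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{The limits of closure:\\ by how much can the e-Benjamini-Hochberg procedure be beaten?}
\author{Claude}
\date{Autonomous unpublished manuscript}

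\begin{document}
\maketitle

\begin{abstract}
Closed procedures improve on the e-Benjamini-Hochberg (eBH) procedure for false discovery rate (FDR) control with $K$ arbitrarily dependent e-values. We determine how large the improvement can be. We measure it by the factor by which the e-values must be multiplied for eBH, with weights fixed in advance, to recover the discoveries of a competitor on every input. There are three regimes. For symmetric procedures the factor does not depend on $K$, and for closed eBH we find the exact trade-off. In particular, if closed eBH makes a discovery at level $\alpha$, then eBH makes one at level $4.9108\ldots\times\alpha$, and this constant is optimal. For closed procedures that use an arbitrary weighted average for each intersection hypothesis, a single weight vector recovers any fixed fraction of the discoveries with a factor of order $\log^2K/\log\log K$, and this order is optimal. For general procedures the factor is polynomial: with a factor $K^\gamma$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, the worst-case fraction of discoveries missed by the best weights tends to $\min\{1,\alpha\lceil1/\gamma\rceil\}$.
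\end{abstract}

\tableofcontents

\section{Introduction}

The eBH procedure of \citet{wang2022} controls the false discovery rate \citep{bh1995} whatever the dependence among its input e-values. \citet{xfr2025} showed that it is inadmissible. Their closed eBH ($\CeBH$) procedure tests each intersection hypothesis with an average of e-values, and its discovery set contains that of eBH. It is an instance of a general closure principle, developed further by \citet{xu2025merged}. \citet{sun2026} then proved that every FDR controlling procedure for e-values is dominated by a closed procedure built from weighted averages, with separate weights for each of the $2^K-1$ intersections.

These results identify the procedures that cannot be improved, but they do not bound the size of the improvement. In this paper we ask \emph{how much the exponentially many weights of a closed procedure can gain over the $K$ weights of weighted eBH}. The gain turns out to be constant, polylogarithmic or polynomial in $K$, according to the invariances of the procedure.

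\paragraph{Problem setup.}
Fix $K\ge2$ and $\alpha\in(0,1)$. Write $[K]=\{1,\dots,K\}$ and $\ell_K=\sum_{j\le K}1/j$. For $A,R\subseteq[K]$ and $\be\in[0,\infty)^K$, let
\[
\FDP_A(R)=\frac{|A\cap R|}{|R|\vee1},\qquad \bar e_A=\frac{\sum_{i\in A}e_i}{|A|\vee1}.
\]
A \emph{procedure} is a measurable map $\Ccal$ that assigns to each $\be$ a nonempty collection $\Ccal(\be)$ of candidate discovery sets. Procedures that report one set are a special case. For $\mu>0$, consider the requirement that, for every $A\subseteq[K]$ and every random vector $\bE$ in $[0,\infty)^K$,
\begin{equation}\label{eq:valid}
\expect[E_i]\le\mu\ \text{ for all }i\in A
\quad\Longrightarrow\quad
\expect\Big[\max_{R\in\Ccal(\bE)}\FDP_A(R)\Big]\le\alpha\mu .
\end{equation}
We call $\Ccal$ \emph{valid} if \eqref{eq:valid} holds for $\mu=1$. This is FDR control under arbitrary dependence. We call it \emph{scale-free} if \eqref{eq:valid} holds for every $\mu>0$, and \emph{symmetric} if it commutes with permutations of the hypotheses. A rule that is valid at every level, and that depends on $(\alpha,\be)$ only through $\alpha\be$, is scale-free: when $\alpha\mu<1$, apply its validity at level $\alpha\mu$ to $\bE/\mu$.

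The main examples are the \emph{weighted-mean closed procedures}. For each $A$, choose nonnegative coefficients $\lambda_0^A$ and $(\lambda_i^A)_{i\in A}$ with sum at most one, and set
\begin{equation}\label{eq:closed}
E_A(\be)=\lambda^A_0+\sum_{i\in A}\lambda^A_ie_i,\qquad
\Cclosed^\lambda(\be)=\{R:\FDP_A(R)\le\alpha E_A(\be)\text{ for all }A\subseteq[K]\}.
\end{equation}
Taking expectations shows that $\Cclosed^\lambda$ is valid. It is also scale-free if it is \emph{constant-free}, meaning that every $\lambda^A_0$ is zero. The choice $E_A=\bar e_A$ gives the candidate sets of $\CeBH$, which we denote by $\Cclosed$.

\paragraph{Weighted eBH as a benchmark.}
Let $\Delta$ be the set of probability vectors on $[K]$. For $w\in\Delta$, a set $S$ is \emph{self-consistent} if $\alpha w_ie_i|S|\ge1$ for all $i\in S$. Unions of self-consistent sets are self-consistent, and weighted eBH rejects the largest one, $S_w(\be)$. The uniform vector $w=\unif$ gives ordinary eBH.

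On a common input, eBH may reject nothing while $\CeBH$ rejects everything (Example~\ref{ex:all}). We therefore let eBH use e-values that are $L\ge1$ times larger, which is the same as running it at nominal level $L\alpha$, and record the fraction of the competitor's discoveries that it still misses:
\[
\miss(\Ccal,w,L)=\sup_{\be}\max_{R\in\Ccal(\be)}\frac{|R\setminus S_w(L\be)|}{|R|\vee1},
\qquad
\miss(\Ccal,L)=\inf_{w\in\Delta}\miss(\Ccal,w,L).
\]
The weights may depend on $\Ccal$, $\alpha$ and $L$, but not on the data. An upper bound on $\miss$ holds input by input, so it limits the gain in power under every distribution. The rule $S_w(L\be)$ is only a benchmark, since its own FDR guarantee is $L\alpha$.

\paragraph{Contributions.}
\begin{itemize}
\item We compute $\sup_K\miss(\Cclosed,\unif,L)$ exactly for every $L$ (Theorem~\ref{thm:mean}). It equals one for $L<4.9108\ldots$, drops to $0.715\ldots$ at that point, and then decays like $1/L$. A bound free of $K$ holds for every symmetric valid procedure.
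\item We show that every scale-free procedure has $\miss(\Ccal,L)=O(\log^2K/(L\log\log K))$ (Theorem~\ref{thm:upper}). The order $\log^2K/\log\log K$ is necessary, even for closed procedures that control the familywise error rate (FWER); see Theorem~\ref{thm:lower}.
\item We determine the polynomial gain available to general valid procedures (Theorem~\ref{thm:general}). For instance, let $\alpha=0.05$ and $\gamma<1/19$. There are valid procedures for which every weighted eBH procedure, given e-values $K^\gamma$ times larger, finds a vanishing fraction of the discoveries on some input.
\end{itemize}

\paragraph{Paper outline.}
Sections~\ref{sec:mean}, \ref{sec:scalefree} and~\ref{sec:general} treat symmetric, scale-free and general procedures in turn. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{The gain of the closed eBH procedure}\label{sec:mean}

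We begin with two facts that are used throughout. The first bounds the e-values that weighted eBH does not reject.

\begin{lemma}\label{lem:tail}
Let $S=S_w(L\be)$. The $j$th largest of the numbers $\alpha Lw_ie_i$, $i\notin S$, is less than $1/(|S|+j)$. In particular, each is less than $1/(|S|+1)$, and their sum is at most $\ell_K$.
\end{lemma}
\begin{proof}
Otherwise, adding the indices of the $j$ largest numbers to $S$ would give a larger self-consistent set for $L\be$.
\end{proof}

The second is the only consequence of FDR control that our upper bounds need.

\begin{lemma}\label{lem:mix}
Take finitely many inputs $\be^c$, sets $R_c\in\Ccal(\be^c)$ and numbers $\nu_c\ge0$. Suppose that $h>0$ and $\sum_c\nu_ce^c_i\le h$ for all $i\in A$. Then $\sum_c\nu_c\FDP_A(R_c)$ is at most $\alpha\max\{h,\sum_c\nu_c\}$ if $\Ccal$ is valid, and at most $\alpha h$ if $\Ccal$ is scale-free.
\end{lemma}
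\begin{proof}
Put $Z=\max\{h,\sum_c\nu_c\}$. Let $\bE$ equal $\be^c$ with probability $\nu_c/Z$, and the zero vector with the remaining probability. Apply \eqref{eq:valid} with $\mu=1$ and with $\mu=h/Z$, respectively.
\end{proof}

Let $\varphi(x)=-\log(1-x)$, and define on $(0,1)^2$
\[
\psi(t,x)=\frac{\varphi(t)+\varphi(x)}{tx}.
\]
This function is continuous. It tends to infinity at the boundary, because it is at least $1/t+1/x$ and at least $\varphi(t)+\varphi(x)$. The series $\varphi(x)=\sum_{n\ge1}x^n/n$ gives $\varphi(t)+\varphi(x)\ge2\varphi(\sqrt{tx})$, so
\[
L_*\coloneqq\min\psi=\min_{0<x<1}\frac{2\varphi(x)}{x^2}=4.9108\ldots.
\]
For $L\ge L_*$, let $t(L)$ be the smallest $t$ such that $\psi(t,x)\le L$ for some $x$. Optimizing over $x$ shows that $t(L)$ is the smallest root in $(1/L,1)$ of
\[
(1-t)\exp(Lt-1)=Lt .
\]
Thus $t(L_*)\approx0.715$, $t(10)\approx0.176$, $t(20)\approx0.072$, and $Lt(L)\to1$ as $L\to\infty$.

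\begin{theorem}\label{thm:mean}
For every $\alpha\in(0,1)$ and $L\ge1$,
\[
\sup_K\ \miss(\Cclosed,\unif,L)=
\begin{cases}1&\text{if }L<L_*,\\ t(L)&\text{if }L\ge L_*.\end{cases}
\]
If $\CeBH$ makes a discovery at level $\alpha$, then eBH makes one at level $L_*\alpha$. No smaller constant has this property for all $K$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose $\psi(t,x)\le L$. Relabel so that $e_1\ge\dots\ge e_K$. Then $S_{\unif}(L\be)=[s]$ for some $s\ge0$, and Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:envelope}
\alpha e_j<\frac{K}{Lj}\qquad\text{for }j>s.
\end{equation}
Assume, for a contradiction, that some $R\in\Cclosed(\be)$ has size $k\ge1$ and $|R\setminus[s]|\ge tk$.

First suppose that $x'=(K-s)/K$ is less than $x$. Take $A=[K]\setminus[s]$, which is nonempty. Since $\varphi(x)/x$ is increasing,
\[
\alpha\bar e_A\le\frac{\varphi(x')}{Lx'}\le\frac{\varphi(x)}{Lx}<t\le\FDP_A(R).
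\]
This contradicts $R\in\Cclosed(\be)$.

Now suppose that $K-s\ge xK$. Round $tk$ and $xK$ to adjacent integers $a$ and $b$, at random and independently, so that $\expect[a]=tk$ and $\expect[b]=xK$. Let $B$ consist of the last $a$ indices of $R$, let $D$ consist of the last $b$ indices of $[K]$, and put $A=B\cup D$. Both $B$ and $D$ avoid $[s]$, and the $j$th index of $R$ is at least $j$. The constraint for $A$ and \eqref{eq:envelope} give
\[
\frac{ab}{k}\le|A|\,\FDP_A(R)\le\alpha\sum_{i\in A}e_i
\le\frac KL\Bigg(\sum_{j=k-a+1}^k\frac1j+\sum_{j=K-b+1}^K\frac1j\Bigg).
\]
The first sum has expectation $\int_{(1-t)k}^k\lceil y\rceil^{-1}dy<\varphi(t)$. Likewise, the second has expectation less than $\varphi(x)$. Hence $Ltx<\varphi(t)+\varphi(x)$, which contradicts $\psi(t,x)\le L$.

\emph{Lower bound.} Let $\tau=1$ if $L<L_*$. Otherwise, let $\tau$ be any rational number in $(0,t(L))$. In both cases the minimum $L_2$ of $\psi$ over $\{t\le\tau\}$ exceeds $L$. Choose $L_1>L$ and $\eta\in(0,1)$ with $(1-\eta)L_2>L_1$. Take $k$ such that $s=(1-\tau)k$ is an integer, take $K>k$, and set
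\[
\alpha e_j=K\quad(j\le s),\qquad \alpha e_j=\frac{K}{L_1j}\quad(j>s).
\]
Then $S_{\unif}(L\be)\subseteq[s]$. It suffices to show that $[k]\in\Cclosed(\be)$ for suitable $k$ and $K$.

If $A$ meets $[s]$, then $\alpha\bar e_A\ge1$. Otherwise $A$ has $a\le\tau k$ elements in $[k]$ and $b$ elements outside $[k]$. Comparing sums with integrals,
\begin{align*}
\alpha\sum_{i\in A}e_i
&\ge\frac K{L_1}\Big\{\varphi\Big(\frac a{k+1}\Big)+\varphi\Big(\frac b{K+1}\Big)\Big\}\\
&\ge\frac{(1-\eta)L_2}{L_1}\cdot\frac{K\,ab}{(k+1)(K+1)}+\frac{\eta Ka}{L_1(k+1)} .
\end{align*}
The second inequality applies the definition of $L_2$ to a fraction $1-\eta$ of the braces, and $\varphi(t)\ge t$ to the rest. Choose $k$ large and then $K$ large. For all $a$ and $b$, the last line is then at least $ab/k+a\ge|A|\,\FDP_A([k])$.

So $[k]\in\Cclosed(\be)$, and eBH misses at least a fraction $\tau$ of it. When $L<L_*$ we have $s=0$, and eBH at level $L\alpha$ rejects nothing.
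\end{proof}

\begin{example}[All against nothing]\label{ex:all}
Let $K\ge10$ and $e_j=K/(2\alpha j)$. Then eBH rejects nothing at any level below $2\alpha$. If $|A|=a$, then
\[
\alpha\sum_{i\in A}e_i\ge\frac K2\,\varphi\Big(\frac a{K+1}\Big)\ge\frac{L_*Ka^2}{4(K+1)^2}\ge\frac{a^2}K .
\]
Hence $\CeBH$ rejects all $K$ hypotheses at level $\alpha$. So does eBH at level $2\alpha$.
\end{example}

\subsection{The closed BY procedure}

\citet{xfr2025} improve the procedure of \citet{by2001} (BY) by applying $\CeBH$ to calibrated p-values,
\[
e_i=\frac{K\,\ind\{P_i\le\alpha/\ell_K\}}{\alpha\,(\lceil K\ell_KP_i/\alpha\rceil\vee1)} .
\]
In our sense, this construction recovers at most a constant part of the harmonic factor $\ell_K$ paid by BY.

\begin{corollary}
For $L\ge L_*$, BY at level $L\alpha$ rejects at least a fraction $1-t(L)$ of the hypotheses rejected by this closed BY procedure at level $\alpha$.
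\end{corollary}
\begin{proof}
We have $\ell_KP_ie_i\le1$. So every $i$ in $S=S_{\unif}(L\be)$ satisfies $P_i\le L\alpha|S|/(K\ell_K)$, and BY at level $L\alpha$ rejects all of $S$. Now apply Theorem~\ref{thm:mean}.
\end{proof}

\subsection{Other symmetric procedures}

\begin{proposition}\label{prop:sym}
Let $\Ccal$ be symmetric. If it is scale-free, then $\Ccal(\be)\subseteq\Cclosed(\be)$ for all $\be$. If it is only valid, then $\miss(\Ccal,\unif,L)\le t$ whenever $\alpha\le t<1$ and $L\ge2/\{t(1-t)\}$.
\end{proposition}
\begin{proof}
Let $R\in\Ccal(\be)$. Apply Lemma~\ref{lem:mix} to the uniform mixture over all permutations of the coordinates in $A$, and let $h\downarrow\bar e_A$. In the scale-free case this gives $\FDP_A(R)\le\alpha\bar e_A$, which is the first claim. In the valid case it gives
\begin{equation}\label{eq:sym}
\FDP_A(R)\le\max\{\alpha,\alpha\bar e_A\}.
\end{equation}

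Order the e-values as in \eqref{eq:envelope}. Suppose that $|R|=k$ and $|R\setminus[s]|\ge a\coloneqq\lfloor tk\rfloor+1$. Let $B$ be the last $a$ indices of $R$, let $D$ be the last $\min\{\lceil K/2\rceil,K-s\}$ indices of $[K]$, and put $A=B\cup D$. By \eqref{eq:envelope}, $\alpha e_i<2/L$ on $D$ and $\alpha e_i<K/\{L(1-t)k\}$ on $B$. Either $B\subseteq D$ or $|A|\ge K/2$, and in both cases
\[
\alpha\bar e_A<\frac2L+\frac{2a}{L(1-t)k}\le\frac ak\cdot\frac2L\Big(\frac1t+\frac1{1-t}\Big)\le\frac ak .
\]
Since also $\alpha\le t<a/k\le\FDP_A(R)$, this contradicts \eqref{eq:sym}.
\end{proof}

\section{A single weight vector for every scale-free procedure}\label{sec:scalefree}

Without symmetry, a closed procedure can use the locations of some large e-values to decide which other hypotheses receive weight. The weights of different intersections need not be related in any way. Nevertheless, one weight vector can replace all of them at a polylogarithmic cost.

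\begin{theorem}\label{thm:upper}
For every scale-free procedure $\Ccal$ and every $L\ge1$, there is $w\in\Delta$ such that
\[
\miss(\Ccal,w,L)\le\frac{\Gamma_K}{L},\qquad\text{where}\quad
\Gamma_K=32\,\ell_K\Big\lceil\frac{\log(2K)}{\log\ell_K}\Big\rceil=(32+o(1))\frac{\log^2K}{\log\log K}.
\]
\end{theorem}

\subsection{Choosing the weights}

Suppose that every weight vector fails on some input. We will find a vector $w$ that is largely made up of the very sets that it misses. We then mix the corresponding inputs into a distribution that violates \eqref{eq:valid}.

\begin{lemma}\label{lem:fixed}
Let $\Ccal$ be any procedure. The infimum defining $\miss(\Ccal,L)$ is attained. If $\miss(\Ccal,L)>\varepsilon>0$, then there are $w\in\Delta$, finitely many triples $(\be^c,R_c,T_c)$, and probabilities $\pi_c$ with sum one, such that
\[
R_c\in\Ccal(\be^c),\qquad T_c\subseteq R_c\setminus S_w(L\be^c),\qquad |T_c|>\varepsilon|R_c|,
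\]
and
\begin{equation}\label{eq:fixed}
w_i=\frac1{2K}+\frac12\sum_c\pi_c\frac{\ind\{i\in T_c\}}{|T_c|}\qquad\text{for all }i\in[K].
\end{equation}
\end{lemma}
\begin{proof}
For fixed $\be$ and $T$, the set $O(\be,T)=\{w\in\Delta:T\cap S_w(L\be)=\emptyset\}$ is open in $\Delta$. Indeed, its complement is the union, over the sets $S$ that meet $T$, of the closed sets of $w$ for which $S$ is self-consistent. Hence $\miss(\Ccal,\cdot,L)$ is lower semicontinuous and attains its infimum.

If $\miss(\Ccal,L)>\varepsilon$, the sets $O(\be,T)$ with $T\subseteq R\in\Ccal(\be)$ and $|T|>\varepsilon|R|$ cover $\Delta$. Take a finite subcover indexed by $c$, and a continuous partition of unity $\pi_c(w)$ subordinate to it. With $\pi_c=\pi_c(w)$, the right side of \eqref{eq:fixed} is a continuous map from $\Delta$ to itself. By Brouwer's theorem it has a fixed point $w$. Keep the triples with $\pi_c(w)>0$. For these, $w\in O(\be^c,T_c)$.
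\end{proof}

Fix the objects given by Lemma~\ref{lem:fixed}, and write
\[
S_c=S_w(L\be^c),\qquad s_c=|S_c|+1,\qquad u_c(A)=\frac{|A\cap T_c|}{|T_c|}.
\]
Then $\FDP_A(R_c)\ge\varepsilon u_c(A)$ for every $A$. Define also
\[
\kappa_i=\sum_{c:\,i\in S_c}\frac{\pi_c}{s_c},\qquad
\beta_i=w_i\sum_{c:\,i\notin S_c}\pi_ce^c_i .
\]
Since $|S_c|<s_c$, and by Lemma~\ref{lem:tail},
\begin{equation}\label{eq:totals}
\sum_i\kappa_i\le1,\qquad\sum_i\beta_i\le\frac{\ell_K}{\alpha L}.
\end{equation}

Mixing many inputs dilutes the e-values on the sets $T_c$, so that these hypotheses can be declared null. However, we have no bound on $\be^c$ within $S_c$, so each input in the mixture may force all of $S_c$ to be non-null. The next lemma balances the two effects for hypotheses of comparable weight.

\begin{lemma}\label{lem:band}
Let $\eta,\omega,h>0$ and $1\le\Lambda\le\alpha L\eta h/2$. Let $V\subseteq\{i:\omega/\Lambda\le w_i\le\omega\}$, and let $G$ be any set of indices $c$. Put $z=\eta/\omega$. For $c\in G$, let $N_c$ be independent Poisson variables with means $z\pi_c/s_c$, and set
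\[
\nu_c=\frac{s_cN_c}{z},\qquad Y_i=\sum_{c\in G}\nu_ce_i^c,\qquad A=\{i\in V:Y_i\le h\}.
\]
Then
\[
\expect\Big[\sum_{c\in G}\nu_cu_c(A)\Big]\ge\sum_{c\in G}\pi_cu_c(V)-\sum_{i\in V}\Big(2\eta\kappa_i+\frac{4\beta_i}h\Big).
\]
\end{lemma}
\begin{proof}
Let $c\in G$ and $i\in T_c\cap V$. As $i\notin S_c$, Lemma~\ref{lem:tail} gives
\[
\frac{s_ce_i^c}{z}<\frac1{\alpha Lw_iz}\le\frac{\Lambda}{\alpha L\eta}\le\frac h2 .
\]
A Poisson variable $N$ satisfies $\expect[Nf(N)]=\expect[N]\,\expect[f(N+1)]$ for bounded $f$. Applying this to $N_c$, conditionally on the other counts, yields
\[
\expect[\nu_c\ind\{i\in A\}]=\pi_c\,\prob(Y_i+s_ce^c_i/z\le h)\ge\pi_c\{1-\prob(Y_i>h/2)\}.
\]
Divide by $|T_c|$ and sum over $c$ and $i$. By \eqref{eq:fixed}, $\sum_c\pi_cu_c(\{i\})\le2w_i$. Therefore
\[
\expect\Big[\sum_{c\in G}\nu_cu_c(A)\Big]\ge\sum_{c\in G}\pi_cu_c(V)-\sum_{i\in V}2w_i\,\prob(Y_i>h/2).
\]
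The probability that $N_c\ge1$ for some $c$ with $i\in S_c$ is at most $z\kappa_i$. The terms of $Y_i$ with $i\notin S_c$ have total mean at most $\beta_i/w_i$. By Markov's inequality, $\prob(Y_i>h/2)\le z\kappa_i+2\beta_i/(hw_i)$. The claim follows because $zw_i\le\eta$ on $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $\miss(\Ccal,L)>\varepsilon>0$, and apply Lemma~\ref{lem:fixed}. Put
\[
\eta=\frac18,\qquad h=\frac{16\ell_K}{\alpha L},\qquad \Lambda=\frac{\alpha L\eta h}{2}=\ell_K,\qquad J=\Big\lceil\frac{\log(2K)}{\log\ell_K}\Big\rceil .
\]
All weights lie in $[1/(2K),1]$. So $[K]$ can be partitioned into $J$ sets $V$ of the kind allowed in Lemma~\ref{lem:band}, with $\omega=1,\Lambda^{-1},\dots,\Lambda^{1-J}$. For each of them, let $G$ contain every $c$. For every realization of the Poisson counts, Lemma~\ref{lem:mix} gives
\[
\varepsilon\sum_c\nu_cu_c(A)\le\sum_c\nu_c\FDP_A(R_c)\le\alpha h .
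\]
Take expectations, apply Lemma~\ref{lem:band}, and sum over the $J$ sets. By \eqref{eq:totals},
\[
\frac\varepsilon2=\varepsilon\Big(1-2\eta-\frac{4\ell_K}{\alpha Lh}\Big)\le J\alpha h=\frac{16J\ell_K}L .
\]
Thus $\varepsilon\le\Gamma_K/L$. It follows that $\miss(\Ccal,L)\le\Gamma_K/L$, and this infimum is attained.
\end{proof}

The e-values in \eqref{eq:closed} also define a closed testing procedure with FWER control. It rejects
\[
R^\lambda(\be)=\{i:\alpha E_A(\be)\ge1\text{ for all }A\ni i\}.
\]
This class includes e-Holm and the graphical procedures of \citet{hartog2025}. Every subset of $R^\lambda(\be)$ belongs to $\Cclosed^\lambda(\be)$, so here the approximation becomes an inclusion.

\begin{corollary}\label{cor:fwer}
If $\lambda$ is constant-free and $L>\Gamma_K$, there is $w\in\Delta$ with $R^\lambda(\be)\subseteq S_w(L\be)$ for every $\be$.
\end{corollary}
\begin{proof}
Choose $w$ with $\miss(\Cclosed^\lambda,w,L)<1$, and apply this bound to the candidate sets $\{i\}$ with $i\in R^\lambda(\be)$.
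\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all large $K$ there is a constant-free $\lambda$ such that, for every $\alpha\in(0,1)$, every $w\in\Delta$ and every $L\le c_0\log^2K/\log\log K$, some input $\be$ satisfies
\[
R^\lambda(\be)\neq\emptyset\qquad\text{and}\qquad |S_w(L\be)|\le\frac{24}{\log^2K}\,|R^\lambda(\be)| .
\]
In particular, $\miss(\Cclosed^\lambda,L)\ge1-24/\log^2K$.
\end{theorem}

The number of layers in the construction has order $\log K/\log\log K$. Weighted eBH must divide its weight among these layers, and it loses a further factor of order $\log K$ within each. To establish the second loss for arbitrary weights, we need a bound of the type of \citet{simes1986} that uses only pairwise independence.

\begin{lemma}\label{lem:simes}
Let $(Z_x)$ be pairwise independent nonnegative variables with $\prob(Z_x\ge y)\le1/y$ for all $y>0$. Give each of finitely many indices $i$ a label $x(i)$ and a weight $v_i\ge0$, and let $\Theta=\sum_iv_i$. Then
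\[
\prob\Big(\big|\{i:rv_iZ_{x(i)}\ge1\}\big|\ge r/2\text{ for some integer }r\ge1\Big)\le200\,\Theta .
\]
\end{lemma}
\begin{proof}
We may assume $\Theta\le1/8$. Let $F_x(y)=|\{i:x(i)=x,\ v_iy\ge1\}|$, so that $\sum_x\int_0^\infty F_x(y)y^{-2}dy=\Theta$. For real $r>0$, put
\[
U(r)=\sum_x\min\{F_x(rZ_x)/r,\,1\}.
\]
For any nondecreasing $\chi$ with $\chi(0)=0$, the tail bound gives $\expect[\chi(rZ_x)]\le r\int_0^\infty\chi(y)y^{-2}dy$. Hence $\expect[U(r)]\le\Theta\le1/8$. By pairwise independence, $\Var U(r)$ is at most the sum of the second moments of its terms. Since $\int_0^\infty\min\{F/r,1\}^2dr=2F$,
\[
\int_0^\infty\Var U(r)\,\frac{dr}r\le\sum_x\int_0^\infty\!\!\int_0^\infty\min\{F_x(y)/r,1\}^2\,dr\,\frac{dy}{y^2}=2\Theta .
\]
If the event in the lemma occurs at $r_0$, then $U(r)\ge1/4$ throughout $[r_0,2r_0]$. By Chebyshev's inequality, its probability is therefore at most
\[
\frac1{\log2}\int_0^\infty\prob(U(r)\ge1/4)\,\frac{dr}r\le\frac{64\cdot2\Theta}{\log2}\le200\,\Theta.\qedhere
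\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $K$ is sufficiently large.

\emph{Step 1: two combinatorial ingredients.}
Let $g=\lceil\log K\rceil$ and choose a prime $q\in[K^{1/5},2K^{1/5}]$. Call the elements $c=(c_1,c_2)$ of $\mathbb F_q^2$ \emph{positions}. Put $M=q^2$ and $a=M/g$.

There are sets of positions $N(c)$, with $c\in N(c)$ and $|N(c)|\le3g^2$, that have the following property.
\begin{itemize}
\item[(D)] If $X$ contains at least $a$ positions, then fewer than $a$ positions $c$ have $N(c)\cap X=\emptyset$.
\end{itemize}
To obtain them, add $2g^2$ independent uniform positions to each $\{c\}$. Fix sets $X$ and $Y$ of size at least $a$. The probability that $N(c)$ avoids $X$ for all $c\in Y$ is at most $(1-1/g)^{2g^2a}\le\exp(-2M)$. There are at most $4^M<\exp(2M)$ pairs $(X,Y)$, so some outcome satisfies (D).

Next, identify $\mathbb F_q$ with $[q]$ and define
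\[
H=\sum_{\sqrt q\le y\le q}\frac1y,\qquad f(y)=\frac{q}{Hy}\,\ind\{y\ge\sqrt q\},\qquad f_c(x)=f(c_1x+c_2).
\]
Here $H\sim(\log K)/10$, so $1\le H\le g$. Let $c$ be uniformly random. Then the variables $f_c(x)$, $x\in\mathbb F_q$, are pairwise independent. They have mean one, are bounded by $\sqrt q$, and satisfy $\prob(Hf_c(x)\ge y)\le1/y$. Their variances are at most $\sqrt q$, and $4g/\sqrt q\le1/g$. Chebyshev's inequality thus gives the second property.
\begin{itemize}
\item[(S)] If $X\subseteq\mathbb F_q$ and $|X|\ge q/g$, then at most $a$ positions $c$ have $|X|^{-1}\sum_{x\in X}f_c(x)<1/2$.
\end{itemize}

\emph{Step 2: the inputs.}
Let $J=\lfloor\log K/(8\log g)\rfloor$. For each \emph{layer} $j\in[J]$ and each position $c$, take a block $B_{j,c}$ of $g^{4j}$ hypotheses. The blocks can be chosen disjoint, since their total size is at most $2M\sqrt K\le K$. A hypothesis $i\in B_{j,c}$ has \emph{column} $x(i)=c_1$.

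The \emph{key} of the pair $(j,c)$ is
\[
Q_{j,c}=\bigcup_{j'<j}\ \bigcup_{c'\in N(c)}B_{j',c'},\qquad\text{and it satisfies}\quad|Q_{j,c}|\le6g^{-2}|B_{j,c}| .
\]
Define the input $\be^{j,c}$ by
\[
\alpha e^{j,c}_i=\begin{cases}
3K&\text{if }i\in Q_{j,c},\\
6f_c(x(i))+9a\,\ind\{i\in B_{j,c}\}&\text{if $i$ is in layer }j,\\
0&\text{otherwise.}
\end{cases}
\]

\emph{Step 3: the closed procedure.}
We construct $\lambda$ so that $B_{j,c}\subseteq R^\lambda(\be^{j,c})$ for all $(j,c)$. Fix a nonempty $A$. Call $(j,c)$ \emph{active} if $A$ meets $B_{j,c}$ and avoids $Q_{j,c}$, and let $P_j=\{c:(j,c)\text{ is active}\}$. The sets $P_j$ are disjoint because $c\in N(c)$. We now choose a set $I\subseteq A$ and \emph{mark} at most $3a$ active pairs.

If there are fewer than $a$ active pairs, mark them all and put $I=\emptyset$. Otherwise, let $j^*$ be the first $j$ with $|P_1\cup\dots\cup P_j|\ge a$. Fewer than $a$ active pairs have $j<j^*$. If $(j,c)$ is active and $j>j^*$, then $N(c)$ avoids $P_1\cup\dots\cup P_{j^*}$. By (D) and disjointness, there are fewer than $a$ such pairs. Mark all active pairs with $j\ne j^*$, and treat layer $j^*$ as follows.
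\begin{itemize}
\item If $|P_{j^*}|<a$, mark all its active pairs and put $I=\emptyset$.
\item If $|P_{j^*}|\ge a$, then $X=\{c_1:c\in P_{j^*}\}$ has at least $a/q=q/g$ elements. For each $x\in X$, put into $I$ one element of $A$ from layer $j^*$ and column $x$. Mark the active pairs $(j^*,c)$ with $|X|^{-1}\sum_{x\in X}f_c(x)<1/2$. By (S), there are at most $a$ of them.
\end{itemize}
Let $D$ contain one element of $A\cap B_{j,c}$ for each marked pair, and define
\[
E_A(\be)=\frac13\bar e_A+\frac13\bar e_I+\frac1{9a}\sum_{i\in D}e_i .
\]
The coefficients depend only on $A$, and their sum is at most one.

Suppose that $A$ meets $B_{j,c}$, and evaluate $E_A$ at $\be^{j,c}$. If $(j,c)$ is not active, then $A$ meets its key and the first term is at least $1/\alpha$. If it is active and unmarked, the second term is at least $1/\alpha$. If it is marked, the third term is at least $1/\alpha$. Hence $B_{j,c}\subseteq R^\lambda(\be^{j,c})$.

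\emph{Step 4: every weight vector fails.}
Let $\theta=10^{-4}$. Since $JH\sim\log^2K/(80\log\log K)$, we can choose $c_0$ so that $L\le\theta JH$. Given $w$, choose a layer $j$ of total weight at most $1/J$. Put $W_i=Lw_i$. The sum of $W_i$ over layer $j$ is at most $\theta H$.

Draw $c$ uniformly. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:light}
\sum_{i\in B_{j,c}}W_i\le2\theta H/M .
\end{equation}
Apply Lemma~\ref{lem:simes} to layer $j$, with $Z_x=Hf_c(x)$ and $v_i=12W_i/H$. With probability at least $1-2400\theta>1/2$,
\begin{equation}\label{eq:few}
\big|\{i\text{ in layer }j:12rW_if_c(x(i))\ge1\}\big|<r/2\qquad\text{for all integers }r\ge1 .
\end{equation}
Fix a position $c$ that satisfies both, and let $r=|S_w(L\be^{j,c})|$. We may assume $r\ge1$.

A rejected $i\notin Q_{j,c}$ lies in layer $j$ and satisfies $rW_i\{6f_c(x(i))+9a\ind\{i\in B_{j,c}\}\}\ge1$. So either it is counted in \eqref{eq:few}, or it lies in $B_{j,c}$ and has $18arW_i\ge1$. By \eqref{eq:light}, the number of indices of the second kind is at most $36\theta rH/g\le r/4$. Therefore $r\le|Q_{j,c}|+3r/4$, and
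\[
r\le4|Q_{j,c}|\le24g^{-2}|B_{j,c}|\le24g^{-2}|R^\lambda(\be^{j,c})|.\qedhere
\]
\end{proof}

\section{The gain of general FDR controlling procedures}\label{sec:general}

A constant term $\lambda_0^A$ in \eqref{eq:closed} lets a procedure make a fraction of up to $\alpha$ of its discoveries without evidence. One might therefore expect that dropping the scale-free assumption adds only $\alpha$ to the bound of Theorem~\ref{thm:upper}. This is false. The same allowance can be spent on several groups of discoveries, provided that no distribution makes two of those groups null together. The number of possible groups is governed by $\log K/\log L$.

\begin{theorem}\label{thm:general}
Fix $\alpha,\gamma\in(0,1)$. Let $m_K$ be the supremum of $\miss(\Ccal,K^\gamma)$ over all valid procedures for $K$ hypotheses. Then
\[
\min\{1,\alpha\lceil1/\gamma\rceil\}\le\liminf_{K\to\infty}m_K\le\limsup_{K\to\infty}m_K\le\min\{1,\alpha(\lfloor1/\gamma\rfloor+1)\}.
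\]
The two bounds agree whenever $1/\gamma$ is not an integer. The lower bound is achieved by weighted-mean closed procedures.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $L=K^\gamma$, $J=\lfloor1/\gamma\rfloor+1$ and $\Lambda=(2K)^{1/J}$. Fix $\eta\in(0,1/4)$. Since $1/J<\gamma$, we have $\Lambda\le\alpha L\eta^2/2$ for large $K$.

Let $\Ccal$ be valid with $\miss(\Ccal,L)>\varepsilon>0$, and apply Lemma~\ref{lem:fixed}. Partition $[K]$ into $J$ sets $V$ as in the proof of Theorem~\ref{thm:upper}, using the present $\Lambda$. For one such set, with its $\omega$ and $z=\eta/\omega$, take
\[
G=\{c:s_c\le\eta z\},\qquad p=\sum_{c\in G}\pi_c,\qquad h=p+\eta .
\]

If $c\notin G$ and $i\in T_c\cap V$, then Lemma~\ref{lem:tail} gives $e^c_i<\Lambda/(\alpha L\omega s_c)\le\Lambda/(\alpha L\eta^2)\le1$. Validity for the constant vector $\be^c$ and the null set $T_c\cap V$ then gives $\varepsilon u_c(V)\le\alpha$. Hence
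\begin{equation}\label{eq:outside}
\varepsilon\sum_{c\notin G}\pi_cu_c(V)\le\alpha(1-p).
\end{equation}

Since $h\ge\eta$, Lemma~\ref{lem:band} applies to $G$. The total mass $\sum_{c\in G}\nu_c$ has mean $p$ and variance $\sum_{c\in G}\pi_cs_c/z\le\eta$. By Lemma~\ref{lem:mix},
\[
\varepsilon\,\expect\Big[\sum_{c\in G}\nu_cu_c(A)\Big]\le\alpha\,\expect\Big[\max\Big\{h,\sum_{c\in G}\nu_c\Big\}\Big]\le\alpha(p+\eta+\sqrt\eta).
\]
Combine this with Lemma~\ref{lem:band} and \eqref{eq:outside}, and sum over the $J$ sets. By \eqref{eq:totals} and $h\ge\eta$,
\[
\varepsilon\Big(1-2\eta-\frac{4\ell_K}{\alpha L\eta}\Big)\le J\alpha(1+\eta+\sqrt\eta).
\]
This bound is uniform in $\Ccal$. Let $K\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $L=K^\gamma$ and $m=\lceil1/\gamma\rceil-1$, so that $m\ge1$ and $\gamma<1/m$. Fix $0<\rho<\min\{\alpha,1/(m+1)\}$ and $0<\eta<\alpha-\rho$. Put
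\begin{gather*}
\lambda_0=\frac{\rho+\eta}\alpha,\qquad\sigma=\frac{1-\lambda_0}{m+1},\\
n=\Big\lceil\frac{\log K+2}{\eta^2}\Big\rceil,\qquad k=\lceil n/\rho\rceil,\qquad d=\Big\lfloor\Big(\frac{K-k}{2n}\Big)^{1/m}\Big\rfloor ,
\end{gather*}
and take $K$ large enough that $d\ge2$.

\emph{Step 1: the inputs.}
Take a rooted $d$-ary tree with depths $0,\dots,m$. Give each node its own block of $n$ hypotheses, identified with $[n]$. Let $Q_0$ be a further set of $k-(m+1)n$ hypotheses. This uses at most $2nd^m+k\le K$ hypotheses.

We can assign to each leaf $c$ a set $Z_c\subseteq[n]$, of size at most $\eta n$, with the following property.
\begin{itemize}
\item[(D$'$)] If $X\subseteq[n]$ and $|X|\ge\eta n$, then fewer than $n$ leaves have $Z_c\cap X=\emptyset$.
\end{itemize}
Indeed, form each $Z_c$ from $\lfloor\eta n\rfloor$ independent uniform draws. It avoids a given $X$ with probability at most $\exp(-\eta\lfloor\eta n\rfloor)\le\exp(-1)/K$. A union bound over $X$ and over sets of $n$ leaves shows that (D$'$) fails with probability at most $2^n\exp(-n)<1$.

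Let $R_c$ be the union of $Q_0$ and the $m+1$ blocks on the path from the root to $c$, so that $|R_c|=k$. The key $Q_c\subseteq R_c$ consists of $Q_0$ and the copy of $Z_c$ in each of these blocks. Define
\[
\alpha\sigma e^c_i=\begin{cases}
K&\text{if }i\in Q_c,\\
2nd^{\,j-1}&\text{if }i\in R_c\setminus Q_c\text{ and the block of $i$ has depth }j\ge1,\\
0&\text{otherwise.}
\end{cases}
\]

\emph{Step 2: the closed procedure.}
Fix a nonempty $A$. Call a leaf $c$ \emph{active} if $A\cap Q_c=\emptyset$. Call a node \emph{dense} if $A$ contains at least $\eta n$ elements of its block. By (D$'$), each dense node lies on the paths of fewer than $n$ active leaves.

For $j\in[m]$, consider the dense nodes of depth $j$ that lie on the path of an active leaf and have a dense proper ancestor. There are at most $2d^{\,j-1}$ nodes of depth less than $j$. So at most $2nd^{\,j-1}$ active leaves have a dense ancestor of depth less than $j$, and the same bound holds for the number of nodes under consideration. Let $D_j$ contain one element of $A$ from the block of each of these nodes. Define
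\[
E_A(\be)=\lambda_0+\sigma\bar e_A+\sum_{j=1}^m\frac{\sigma}{2nd^{\,j-1}}\sum_{i\in D_j}e_i .
\]
The coefficients sum to at most $\lambda_0+(m+1)\sigma=1$, so the resulting procedure $\Cclosed^\lambda$ is valid.

We claim that $R_c\in\Cclosed^\lambda(\be^c)$ for every leaf $c$. For each $A$ there are three cases.
\begin{itemize}
\item If $c$ is not active, then $\alpha E_A(\be^c)\ge\alpha\sigma\bar e^{\,c}_A\ge1$.
\item If $c$ is active and its path has two dense nodes, let $j$ be the depth of the deeper one. Its block contributes an element to $D_j$, and this element lies in $R_c\setminus Q_c$. Again $\alpha E_A(\be^c)\ge1$.
\item If $c$ is active and its path has at most one dense node, then
\[
\FDP_A(R_c)\le\frac{n+m\eta n}k\le\rho+\eta=\alpha\lambda_0\le\alpha E_A(\be^c).
\]
\end{itemize}

\emph{Step 3: every weight vector fails.}
Given $w\in\Delta$, let $\xi_c=\sum_{i\notin Q_c}\alpha Lw_ie^c_i$. A block of depth $j$ lies on the path of a uniformly random leaf with probability $d^{-j}$. So some leaf $c$ has
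\[
\xi_c\le\frac{2nL}{\sigma d}=O\big(K^{\gamma-1/m}(\log K)^{1+1/m}\big)=o(1),
\]
uniformly in $w$. Each member of $S=S_w(L\be^c)$ satisfies $\alpha Lw_ie_i^c\ge1/|S|$. Hence $|S\setminus Q_c|\le\xi_c|S|$, and $|S|\le|Q_c|/(1-\xi_c)$. Since $|Q_c|\le k-(m+1)n+\eta k$ and $n/k\to\rho$,
\[
\miss(\Cclosed^\lambda,w,L)\ge1-\frac{|S|}{|R_c|}\ge(m+1)\rho-\eta-o(1).
\]
Finally, let $\eta\to0$ and $\rho\to\min\{\alpha,1/(m+1)\}$.
\end{proof}

In all three of our lower bounds we control the total size of $S_w(L\be)$, and not only its overlap with $R$. Theorems~\ref{thm:mean}--\ref{thm:general} therefore remain true if $\miss$ is defined by comparing numbers of discoveries, with $(|R|-|S_w(L\be)|)_+$ in the numerator.

\section{Related work}\label{sec:related}

\paragraph{Closure and admissibility.}
The closest work is that of \citet{sun2026}, whose terms ``weighted-mean'' and ``constant-free'' we have adopted. They prove that weighted-mean closed procedures form a complete class (their Theorem~5.1) and that the constant-free ones are admissible (their Theorem~4.1). They also study the symmetric case. Their theory builds on the closure principle of \citet{xfr2025} and \citet{xu2025merged}, and on the characterization of admissible e-merging functions by \citet{wang2025}. It concerns exact domination on a common input. Our results measure how far these classes lie from weighted eBH, and they show that constant terms change the distance from polylogarithmic to polynomial. The permutation argument that opens the proof of Proposition~\ref{prop:sym} is the one used by \citet{vovk2021} for symmetric e-merging functions. \citet{vovk2026} gives fast algorithms for the smallest level at which $\CeBH$ permits a given number of discoveries. For nonempty discovery sets, Theorem~\ref{thm:mean} shows that the least of these levels is within a factor $L_*$ of the corresponding level for eBH.

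\paragraph{Optimality and universality of eBH.}
\citet{wang2022} prove that eBH is optimal within a class of step-up rules. \citet{bose2026} find the optimal randomized rule under a coordinatewise certification constraint, a class that does not cover closed procedures. \citet{ignatiadis2024} show that every FDR controlling procedure is eBH applied to suitable compound e-values. Those compound e-values are built from the output of the procedure and depend on all of the data. Theorem~\ref{thm:upper} is an approximate universality statement in which they take the simplest form, $Kw_iE_i$ with fixed $w$. Theorems~\ref{thm:lower} and~\ref{thm:general} give the price of this restriction.

\paragraph{Techniques.}
Comparing an algorithm with a competitor that has fewer resources is standard in computer science \citep{sleator1985}. The combination of a partition of unity with Brouwer's theorem in Lemma~\ref{lem:fixed} follows \citet{browder1968}. Properties (D), (D$'$) and (S) are standard constructions of dispersers and pairwise independent samplers; see \citet{vadhan2012}. Self-consistency is due to \citet{blanchard2008}. \citet{finner2001} observed that sure discoveries can pay for unsupported ones under FDR control. The lower bound in Theorem~\ref{thm:general} uses this effect several times within one discovery set.

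\section{Conclusion}\label{sec:conclusion}

The gain of closure over weighted eBH depends on which invariances are kept. It is a constant factor in the e-values for symmetric procedures. In the worst case it has order $\log^2K/\log\log K$ for scale-free procedures, and it is a power of $K$ in general.

The examples behind the last two statements are asymptotic and highly structured, and we have not optimized the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The weights in Theorem~\ref{thm:upper} come from a fixed point, and we do not know whether they can be computed efficiently. The limit in Theorem~\ref{thm:general} remains open when $1/\gamma$ is an integer below $1/\alpha$. We have also not treated randomized procedures, or general procedures for dependent p-values.

\end{document}
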